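# A Residual Proof of the Accuracy Theorem for Continuous Generalized Gradient Descent

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the theorem of Zhang (2007) that compares series expansion with discretization as methods of computing a generalized gradient descent trajectory. We regard both approximations as polynomial curves and substitute them into the differential equation. Each leaves a residual with a single term, so that one integral identity yields the explicit solution and both error estimates. The bound for the series holds without the original restriction on the step size. The expansion for the discretization holds with an explicit constant, whose dependence on the length of the trajectory and on the kernel cannot be removed.

**Key Words:** Euler's method; Matrix differential equation; Regularization path; Variation of constants.

## 1. INTRODUCTION

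Many regularized estimators are chosen from a path along which the training loss decreases, and it matters how accurately the path can be computed. Let $L$ be a convex loss on $\mathbb R^p$. Zhang (2007) studied the generalized gradient descent (GGD) trajectories

$$d\beta(t)=Q(t)g(t)\,\nu(dt),\qquad g(t)=-\nabla L(\beta(t)),\qquad t_0\le t\le T, \tag{1.1}$$

with a nonnegative-definite kernel $Q(t)$ and a continuous measure $\nu$. These are continuous counterparts of the discrete paths of Friedman and Popescu (2004).

The main computational result of Zhang (2007), his Theorem 3, concerns a piece of the path on which the kernel and the Hessian are constant. It compares $N$ terms of a matrix series with $N$ gradient steps of size $\Delta$, two methods of about the same cost. For small $\Delta$, the first has an error exponentially small in $N$, while the second has an explicit leading error of order $\Delta$. The original proof solves (1.1) by termwise integration of a matrix series and then treats the two methods by separate arguments. We obtain the solution and both errors from one identity.

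Section 2 provides the identity and Section 3 proves the theorem. Section 4, which is not needed for that proof, covers the two other theorems of Zhang (2007). Section 5 compares the proofs.

The tools are classical. Botchev, Knizhnerman, and Tyrtyshnikov (2020) and Jawecki, Auzinger, and Koch (2019), among others, controlled the error of Krylov approximations through their residuals. The scalar form of our integral for the discretization error appears in the theory of the gamma function (Bromwich 1926), and we bound its integrand by the device used in Whittaker and Watson (1927, sec. 12.2). Bentkus and Paulauskas (2004) and Vilkienė (2006) used related interpolating curves for Euler approximations of semigroups. The symmetrization in Section 2.2 is taken from Zhang (2007).

General results on Euler's method give the leading error term with an absolute remainder (Hairer, Nørsett, and Wanner 1993, sec. II.8), or a first-order bound (Ali, Kolter, and Tibshirani 2019, lemma 2). Zhang's theorem bounds the remainder relative to the leading term. We are not aware of an earlier proof of it other than his.

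In what follows, $\|\cdot\|$ is the Euclidean norm, $\lambda_{\max}$ denotes the largest eigenvalue, and a variable selector is a diagonal matrix of zeros and ones.

## 2. THE EXPLICIT SOLUTION AND THE RESIDUAL OF A CURVE

We work in the setting of Zhang's Theorem 3, writing $G,P,Q,H$ for his $G_0,P_0,Q_0,H_0$.

**Condition C:** On $[t_0,T]$ the kernel is a constant symmetric nonnegative-definite matrix $Q$, with $Q=QP$ for a variable selector $P$. The Hessian is a constant symmetric nonnegative-definite matrix $G$, in the sense that

$$-P\nabla L(\beta)=P\{g(t_0)-G(\beta-\beta(t_0))\}$$

along the continuous and discrete paths.

Define

$$H=QGP,\qquad b=Qg(t_0),\qquad \lambda=\lambda_{\max}(H),\qquad s(t)=\nu((t_0,t]).$$

We take $s(T)$ finite and exclude the trivial cases $s(T)=0$ and $Q=0$. Both paths move within the range of $Q=PQ$. Their displacements $z=\beta-\beta(t_0)$ therefore satisfy $Pz=z$, and the direction of descent is

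$$-Q\nabla L(\beta)=b-Hz. \tag{2.1}$$

### 2.1 THE RESIDUAL IDENTITY

Let $y(s)=\int_0^s e^{-uH}b\,du$, so that

$$y'(s)=e^{-sH}b=b-Hy(s). \tag{2.2}$$

The *residual* of a curve $z$ is $r=z'-(b-Hz)$.

**Proposition 1.** *Every continuously differentiable curve $z$ with $z(0)=0$ satisfies*

$$z(s)-y(s)=\int_0^s e^{-(s-u)H}r(u)\,du. \tag{2.3}$$

*Under Condition C, the unique continuous solution of (1.1) is $\beta(t)=\beta(t_0)+y(s(t))$.*

**Proof:** By (2.2), the derivative of $e^{uH}\{z(u)-y(u)\}$ is $e^{uH}r(u)$. This gives (2.3).

A solution of (1.1) is constant wherever $s(t)$ is constant, so it has the form $\beta(t_0)+z(s(t))$. Since $\nu$ is continuous, $s(\cdot)$ carries it to Lebesgue measure. By (2.1), equation (1.1) is then equivalent to $z(s)=\int_0^s\{b-Hz(u)\}\,du$, that is, to $z(0)=0$ and $r=0$. By (2.2) and (2.3), this holds iff $z=y$. $\square$

### 2.2 NORMS OF FUNCTIONS OF $H$

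The matrix $H$ need not be symmetric, but $M=Q^{1/2}GQ^{1/2}$ is symmetric and nonnegative-definite. Since $PQ^{1/2}=Q^{1/2}$, the matrices $H$ and $M$ are the products of $Q^{1/2}$ and $Q^{1/2}GP$ in the two orders. Hence they have the same eigenvalues, all in $[0,\lambda]$, and $f(H)Q^{1/2}=Q^{1/2}f(M)$ for entire functions $f$.

Let $\kappa$ be the ratio of the largest to the smallest positive eigenvalue of $Q$. For $a$ in the range of $Q$, write $a=Q^{1/2}c$ with $c$ in that range, so that $\|Q^{1/2}\|\,\|c\|\le\sqrt\kappa\,\|a\|$. The spectral theorem for $M$ now gives

$$\|f(H)b\|\le\lambda_{\max}(Q)\|g(t_0)\|\max_{[0,\lambda]}|f|,\qquad \|f(H)a\|\le\sqrt\kappa\,\|a\|\max_{[0,\lambda]}|f|. \tag{2.4}$$

## 3. ACCURACY OF THE SERIES AND DISCRETE ALGORITHMS

Fix $N\ge1$, let $\Delta=s(T)/N$, and choose $t_0=x_0<\dots<x_N=T$ with $s(x_j)=j\Delta$. The series approximation is

$$\tilde\beta(t;N)=\beta(t_0)+\sum_{m=1}^N\frac{s(t)^m}{m!}(-H)^{m-1}b.$$

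The discrete approximation starts at $\beta(x_0;\Delta)=\beta(t_0)$ and takes the steps

$$\beta(x_{j+1};\Delta)=\beta(x_j;\Delta)-\Delta\,Q\nabla L(\beta(x_j;\Delta)).$$

### 3.1 THE TWO ERROR ESTIMATES

**Theorem 1.** *Suppose Condition C holds. Then, for all $N\ge1$,*

$$\max_{t_0\le t\le T}\|\tilde\beta(t;N)-\beta(t)\|\le\frac{\Delta(e\Delta\lambda)^N}{\{2\pi(N+1)\}^{1/2}}\,\lambda_{\max}(Q)\|g(t_0)\|. \tag{3.1}$$

*Let $v(t)=s(t)H[H\{\beta(t)-\beta(t_0)\}-Qg(t_0)]$. If $\Delta\lambda\le1$, then for $t=x_0,\dots,x_N$,*

$$\beta(t;\Delta)-\beta(t)=-\frac\Delta2\,v(t)+R(t),\qquad \|R(t)\|\le\frac{\sqrt\kappa\,\{2+s(t)\lambda\}}3\,\Delta^2\lambda\,\|v(t)\|. \tag{3.2}$$

**Remark.** Inequality (3.1) is Zhang's (6.18), which he stated for $\Delta\lambda\le1$. Expansion (3.2) is his (6.19), with the unspecified $O(1)$ bounded by $\sqrt\kappa\{2+s(T)\lambda\}/3$ uniformly in $N$, $t$, and $g(t_0)$. If $Q$ commutes with $PGP$, then $H$ is symmetric and $\kappa$ can be replaced by 1 in (2.4) and (3.2). This is the case for nested threshold gradient descent and proportional gradient shrinkage.

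**Proof:** We apply (2.3) to two curves, with $s=s(t)$.

*The series.* Take $z(u)=\sum_{m=1}^Nu^m(-H)^{m-1}b/m!$. Then $z'$ is the sum of $(-uH)^mb/m!$ over $0\le m<N$, and $b-Hz$ is the same sum over $0\le m\le N$. Thus

$$r(u)=-(-uH)^Nb/N!.$$

Since $0\le e^{-(s-u)\mu}\mu^N\le\lambda^N$ for $0\le\mu\le\lambda$ and $u\le s$, (2.3) and (2.4) give

$$\|\tilde\beta(t;N)-\beta(t)\|\le\frac{s^{N+1}\lambda^N}{(N+1)!}\,\lambda_{\max}(Q)\|g(t_0)\|.$$

This implies (3.1), because $s\le N\Delta$ and Stirling's bound $N!\ge(2\pi N)^{1/2}(N/e)^N$ gives $N^{N+1}/(N+1)!\le e^N\{2\pi(N+1)\}^{-1/2}$.

*The discretization.* All terms of (3.2) vanish at $x_0$, so let $t=x_j$ and $s=j\Delta$ with $j\ge1$. We keep the number of steps fixed and vary their size $h$. Define polynomials $d_i(h)$ by $d_0=0$ and $d_{i+1}=d_i+h(b-Hd_i)$. Since $d_{i+1}'=(I-hH)d_i'+(b-Hd_i)$, induction gives

$$b-Hd_j=(I-hH)^jb,\qquad d_j'=j(I-hH)^{j-1}b.$$

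Take $z(u)=d_j(u/j)$. By (2.1), $z(s)=\beta(t;\Delta)-\beta(t_0)$. With $h=u/j$, the residual is

$$r(u)=(I-hH)^{j-1}b-(I-hH)^jb=hH(I-hH)^{j-1}b.$$

By (2.2), $v(t)=-sHe^{-sH}b$. The substitution $u=\theta s$, $h=\theta\Delta$ therefore turns (2.3) into the exact formula

$$\beta(t;\Delta)-\beta(t)=-\Delta\int_0^1\theta\,w(\theta\Delta H)\,v(t)\,d\theta,\qquad w(x)=e^x\{e^x(1-x)\}^{j-1}. \tag{3.3}$$

Replacing $w$ by 1 gives $-\Delta v(t)/2$, so it remains to bound $w-1$. For $0\le x\le1$, the inequalities $1\pm x\le e^{\pm x}$ give $1-x^2\le e^x(1-x)\le1$. By Bernoulli's inequality and the convexity of $e^x$,

$$1-jx^2\le w(x)\le e^x\le1+2x.$$

Hence $|w(\theta\Delta\mu)-1|\le\theta\Delta\lambda(2+s\lambda)$ for $0\le\mu\le\lambda$. Since $v(t)$ lies in the range of $Q$, (2.4) and $\int_0^1\theta^2d\theta=1/3$ yield (3.2). $\square$

### 3.2 THE SIZE OF THE CONSTANT

The following example shows that the $O(1)$ in Zhang's (6.19) has to depend on both $s(T)\lambda$ and $\kappa$. Their presence in (3.2) is thus no loss of strength.

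**Example 1.** Let $p=2$, $P=I$, $Q=\operatorname{diag}(\kappa,1)$ with $\kappa\ge1$, and

$$G=Q^{-1/2}MQ^{-1/2},\qquad M=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

Then $H=Q^{1/2}MQ^{-1/2}$ and $\lambda=3$. Fix $s=s(T)$. Since $H$ and $Q$ are invertible, we can choose $g(t_0)$ so that $v(T)=(0,1)^{tr}$. For $j=N\to\infty$, expanding $\log w$ gives

$$w(\theta\Delta\mu)=1+\Delta(\theta\mu-s\theta^2\mu^2/2)+O(\Delta^2),$$

uniformly in $\theta\in[0,1]$ and $\mu\in[0,3]$. By (3.3), $R(T)/\Delta^2\to(sH^2/8-H/3)v(T)$. The first coordinate of this limit is $\sqrt\kappa\,(s/2-1/3)$, so

$$\lim_{N\to\infty}\frac{\|R(T)\|}{\Delta^2\lambda\|v(T)\|}\ge\frac{\sqrt\kappa\,|s\lambda-2|}{18}.$$

For $s\lambda\ge3$ and every $\kappa$, the constant in (3.2) is therefore best possible up to a numerical factor.

## 4. TIME-DEPENDENT KERNELS, MONOTONICITY, AND CONSISTENCY

Since $y(s)=sF^*(-sH)b$ with $F^*(x)=(e^x-1)/x$, Proposition 1 contains formula (5.4) of Zhang's Theorem 2. For completeness, we prove the rest of that theorem and his Theorem 1. His arguments for these statements are already short, and ours follow them with the details supplied.

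**Proposition 2.** *Let $t_0<t_1<\cdots$ be knots. On $[t_k,t_{k+1})$, suppose that $Q(t)=Q(t)P_k$ for a variable selector $P_k$, and that moving the selected variables changes the gradient according to $P_k\,dg=P_kD_k(t)\,d\beta$. Suppose that these matrices are determined by the path up to $t_k$, that the matrices $B_k(t)=P_kD_k(t)Q(t)$ commute with one another, and that the integrals below exist. Then (1.1) has a unique continuous solution on $[t_0,\sup_kt_k)$. On the $k$th piece, with $A(t)=\int_{t_k}^tB_k\,d\nu$,*

$$P_kg(t)=e^{A(t)}P_kg(t_k),\qquad \beta(t)=\beta(t_k)+\int_{t_k}^tQ(x)e^{A(x)}P_kg(t_k)\,\nu(dx). \tag{4.1}$$

**Remark.** The matrix $D_k(t)$ is the $G_k(t)$ of Zhang's Condition A. Under Condition C it equals $-G$.

**Proof:** Commutativity and the continuity of $\nu$ give $de^{\pm A}=\pm e^{\pm A}B_k\,d\nu$. A solution satisfies $d(P_kg)=B_kP_kg\,d\nu$, so $e^{-A}P_kg$ is constant and (4.1) follows.

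Conversely, define $\beta$ by the second formula in (4.1). Then $P_k\,dg=B_ke^AP_kg(t_k)\,d\nu=d\{e^AP_kg(t_k)\}$. This gives the first formula and hence (1.1). Induction on $k$ completes the proof. $\square$

**Proposition 3.** *Let $\beta$ solve (1.1) on $[t_0,T)$, $T\le\infty$, with $g$ piecewise continuous. Then $L(\beta(t))$ is nonincreasing. Suppose also that the set of minimizers of $L$ is nonempty and bounded, and that $g^{tr}Qg\ge c_*\|g\|_\infty^\gamma$ for some $\gamma>0$ and a function $c_*$ with $\int_{t_0}^Tc_*\,d\nu=\infty$. Then $L(\beta(t))\to L_*=\min L$ as $t\to T-$.*

**Proof:** The loss is locally Lipschitz and $\beta$ is absolutely continuous as a function of $s(t)$. The chain rule gives $dL(\beta(t))=-g^{tr}Qg\,d\nu\le0$.

Let $\ell(t)=L(\beta(t))-L_*$. Fix a minimizer $\beta_*$ and an $\ell_1$ sphere of radius $\rho$ about it that contains no minimizer. Let $\delta>0$ be the minimum of $L-L_*$ on this sphere, and put $\eta=\|\beta(t)-\beta_*\|_1$. Convexity gives $\ell\le\eta\|g\|_\infty$, and also $\ell\ge\delta\eta/\rho$ when $\eta\ge\rho$. Thus $\|g\|_\infty\ge\min(\delta,\ell)/\rho$. Since $\ell$ is nonincreasing,

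$$\ell(t_0)\ge\left\{\frac{\min(\delta,\ell(t))}{\rho}\right\}^\gamma\int_{t_0}^t\max(c_*,0)\,d\nu.$$

The integral diverges as $t\to T-$, so $\ell(t)\to0$. $\square$

## 5. DISCUSSION

The proof of Theorem 1 rests on three residuals: zero for the trajectory, $-(-uH)^Nb/N!$ for the series, and $hH(I-hH)^{j-1}b$ for the discretization. It shares the symmetrization of $H$ and Stirling's bound with the proof of Zhang (2007), and it removes three parts of that proof.

1. The termwise integration of a matrix series against powers of $\nu$ is not needed, nor is the auxiliary matrix $PGQ$ that propagates the gradient.
2. There is no alternating tail to estimate. That estimate was the source of the condition $\Delta\lambda\le1$ in the bound for the series.
3. The discrete iterates are not summed in closed form, and no asymptotic expansion is applied to a matrix argument. The vector $v(t)$ is a factor of the exact error (3.3), and its coefficient $1/2$ is $\int_0^1\theta\,d\theta$.

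Like the original theorem, Theorem 1 concerns a single piece of the trajectory. It does not address errors in locating the knots at which the variable selector or the Hessian changes.
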